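# Secure Mode Distinguishability for Switching Systems Subject to Worst-Case Causal Sparse Attacks

Claude

*Autonomous unpublished manuscript*

**Abstract.** A discrete-time linear switching system with $n$ states dwells in an unknown mode, and a fixed unknown set of its sensors and actuators is corrupted. The distinguishability conditions of Fiore, De Santis and Di Benedetto concern generic actuator attacks. We allow the attack to be any causal function of a prescribed linear measurement of the state and the input, and we allow the controller to use feedback and private randomness. For an integer $L$ computed by linear algebra, the optimal worst-case probability of misidentifying the mode is exactly $1-1/L$ on every horizon $T\ge(L+1)n$. If $L=1$ and there is no noise, $2n+1$ samples identify the mode almost surely, and in general fewer do not. Bounded noise does not change the condition. For generic systems with at least as many states as inputs, we find the exact number of tolerable attacks under four eavesdropping patterns.

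## 1. Introduction

The supervisor of a Cyber-Physical System often has to infer the operating mode from signals that cross an untrusted network. If the plant is modeled as a switching system, this means deciding which of finitely many linear systems is active while some input and output channels carry arbitrary false data.

Without attacks, two modes are distinguished by generic inputs exactly when their Markov parameters differ (De Santis (2011); see also Elhamifar et al. (2009)). Fiore et al. (2017) introduced sparse attacks into this problem. They gave geometric conditions for distinguishability under all sensor attacks and *generic* actuator attacks. An attacker who tailors the actuator signal to the control input is not covered.

Later work has taken several directions. For a single linear system, the characterization of secure state estimation by Fawzi et al. (2014) was developed for joint sensor and actuator attacks by Showkatbakhsh et al. (2019). Resilient mode estimators were designed by Yong et al. (2017). Closest to our problem, Sun et al. (2022) and Sun, Shao, Li and Xiang study controls that separate two modes whatever the unknown input is. Requirements of this kind treat every attack sequence as possible, including those that the attacker lacks the information to produce.

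The use of a private random input against such an attacker is the idea of watermarking (Mo and Sinopoli (2009); Satchidanandan and Kumar (2017)). Weerakkody et al. (2014) allow the attacker to read some of the inputs. These works detect attacks on a known plant. For memoryless channels on finite alphabets, Modak et al. (2023) show that a secret random input separates two adversarial hypotheses exactly when their convex hulls are disjoint. We are not aware of an exact characterization for dynamical systems with eavesdropping and unbounded attacks.

**Contribution.** We keep the fixed attack supports and the dwell time assumption of Fiore et al. (2017), and remove the genericity of the attack.

- For every linear eavesdropping pattern, Theorem 10 gives the optimal worst-case error probability, over all randomized feedback experiments and against all causal attack policies. It needs no assumption on the system matrices and allows bounded noise independent of the controller's randomness.
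- The same theorem gives a necessary and sufficient condition for secure distinguishability, a finite linear test for it, and the sharp sample bound $2n+1$.
- Theorem 14 treats generic systems with $p$ sensors, $m\le n$ actuators, $\sigma<p$ corrupted sensors and $\rho<m$ corrupted actuators. Deterministic inputs require $2\sigma+2\rho<p$. If the attacker reads only the channels it corrupts, the exact condition with a private input is $2\sigma+\rho<p$ or $\sigma+\rho<\min(m,p)$. For $m=p$ and $\rho=0$, one honest sensor is then enough.

Section 2 states the problem. Section 3 proves the general result and Section 4 specializes it to generic systems. Section 5 contains examples, which show that the earlier conditions are neither necessary nor sufficient in the present setting.

**Notation.** $E_\Gamma$ consists of the columns of the identity matrix indexed by $\Gamma$, and $E_c=E_{\{c\}}$. Vertical stacking is written $\mathrm{col}$. The degree of a rational function is that of its numerator minus that of its denominator, with $\deg 0=-\infty$. The degree of a matrix is the largest degree of an entry, and the matrix is *proper* if this is at most $0$. We write $[\varphi]_0$ for the constant coefficient in the expansion of $\varphi$ at $z=\infty$. A signal $u$ is identified with $\sum_{t\ge0}u(t)z^{-t}$. For a proper matrix $G$, the bold letter $\mathbf G$ denotes its block lower triangular Toeplitz matrix on $[0,T]$.

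## 2. Problem Formulation

Let $Q=\{1,\dots,N\}$ be the set of modes. The mode $i\in Q$ is constant during the experiment, and

$$
\begin{aligned}
x(t+1)&=A_ix(t)+B_i[u(t)+v(t)]+\mu(t),\\
y(t)&=C_ix(t)+w(t)+\mu'(t),
\end{aligned}\tag{1}
$$

with $x(t)\in\mathbb R^n$, $u(t)\in\mathbb R^m$ and $y(t)\in\mathbb R^p$. The noise satisfies $\|\mu(t)\|,\|\mu'(t)\|\le\varepsilon$ for a known $\varepsilon\ge0$. The system of Fiore et al. (2017) has $\varepsilon=0$.

A *scenario* is a tuple $\alpha=(i,\Delta,\Gamma,H,J)$. In this scenario the mode is $i$, and the attacker controls the actuators in $\Delta$ and the sensors in $\Gamma$. Thus $v=E_\Delta a_1$ and $w=E_\Gamma a_2$, where $a=(a_1,a_2)$ is unbounded. The attacker reads

$$
\eta(t)=Hx(t)+Ju(t).
$$

The true scenario is an unknown member of a known finite set $\mathcal A$. Sparse attacks correspond to listing all $(i,\Delta,\Gamma)$ with $|\Delta|=\rho$ and $|\Gamma|=\sigma$, each with its own $H$ and $J$.

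**Assumption 1.** At time $t$, the controller chooses $u(t)$ as a Borel function of a private random seed $\omega$ and of $y(0),\dots,y(t-1)$. The attacker then chooses $a(t)$ as a Borel function of $\eta(0),\dots,\eta(t)$. The scenario, the attack policy, the initial state and the noise sequence do not depend on $\omega$.

An *experiment* on $[0,T]$ consists of such a controller and an estimate $\hat\imath\in Q$, which is a Borel function of $\omega,y(0),\dots,y(T)$.

**Definition 2.** The *worst-case error* of an experiment is the supremum of $\Pr(\hat\imath\ne i)$ over all scenarios, initial states, noise sequences and attack policies. Its infimum over experiments on $[0,T]$ is denoted by $e_T$. The modes are *securely distinguishable* if $e_T=0$ for some $T$.

**Remark 3.** The supremum is taken after the experiment is fixed. The attacker therefore knows the experiment, the mode, the initial state and the noise. Randomized attacks and random initial states are covered by averaging. In Fiore et al. (2017), the sensor attack and the initial state may depend on the whole input, but the actuator attack must be generic. Here both attacks are adversarial, and both are limited by what the attacker has read.

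## 3. Controlled switching systems

We first recall the earlier result. For two modes, let $A_{ij}=\mathrm{diag}(A_i,A_j)$, $B_{ij}=\mathrm{col}(B_i,B_j)$, $\widehat B_i=\mathrm{col}(B_iE_{\Delta_i},0)$ and $\widehat B_j=\mathrm{col}(0,B_jE_{\Delta_j})$. Let $\mathcal W_\Gamma$ be the largest $(A_{ij},[B_{ij}\ \widehat B_i\ \widehat B_j])$-controlled invariant subspace annihilated by the rows of $[C_i\ {-C_j}]$ outside $\Gamma$.

**Theorem 4** (Fiore et al. (2017))**.** Modes $i$ and $j$ are distinguishable for generic inputs, generic $\rho$-sparse actuator attacks and all $\sigma$-sparse sensor attacks if and only if

$$
\operatorname{Im}B_{ij}+\operatorname{Im}\widehat B_i\not\subset\mathcal W_\Gamma+\operatorname{Im}\widehat B_j,\qquad
\operatorname{Im}B_{ij}+\operatorname{Im}\widehat B_j\not\subset\mathcal W_\Gamma+\operatorname{Im}\widehat B_i\tag{2}
$$

whenever $|\Gamma|\le2\sigma$ and $|\Delta_i|,|\Delta_j|\le\rho$.

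We use this statement only for comparison. To a scenario $\alpha=(i,\Delta,\Gamma,H,J)$ we attach the matrices $A_\alpha=A_i$, $C_\alpha=C_i$ and

$$
G_\alpha=G_i=C_i(zI-A_i)^{-1}B_i,\qquad F_\alpha=[G_iE_\Delta\ \ E_\Gamma],\qquad R_\alpha=H(zI-A_i)^{-1}B_i+J.
$$

The samples on $[0,T]$, stacked in vectors $U$, $Y$ and $\mathbf a$, satisfy

$$
Y=\mathbf G_\alpha U+O_\alpha x(0)+\mathbf F_\alpha\mathbf a+D,\qquad\|D\|\le c_0\varepsilon.\tag{3}
$$

Here $O_\alpha=\mathrm{col}(C_iA_i^t)_{t\le T}$, the vector $D$ is the effect of the noise, and $c_0$ depends only on the modes and on $T$. Put $\mathcal L_\alpha=\operatorname{Im}[O_\alpha\ \mathbf F_\alpha]$, and let $\Pi_\alpha$ be the orthogonal projector onto $\mathcal L_\alpha^\perp$.

The difference between $\eta(t)$ and $(R_\alpha u)(t)$ is a linear function of $x(0)$, the noise and $a(0),\dots,a(t-1)$. By induction on $t$, the attack policies are therefore exactly the causal Borel functions of $R_\alpha u$. This is the standard passage to purified outputs.

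**Definition 5.** Let $\alpha\in\mathcal B\subset\mathcal A$. The scenario $\alpha$ *imitates* $\mathcal B$ if there is a proper rational matrix $X$ such that, over the field $\mathbb R(z)$,

$$
\operatorname{Im}(G_\alpha-G_\beta+F_\alpha XR_\alpha)\subset\operatorname{Im}F_\beta\quad\text{for all }\beta\in\mathcal B.\tag{4}
$$

It *imitates $\mathcal B$ on $[0,T]$* if there is a block lower triangular matrix $\mathbf X$, not necessarily Toeplitz, such that

$$
\Pi_\beta(\mathbf G_\alpha-\mathbf G_\beta+\mathbf F_\alpha\mathbf X\mathbf R_\alpha)=0\quad\text{for all }\beta\in\mathcal B.\tag{5}
$$

A set is *confusable* (on $[0,T]$) if its members have pairwise different modes and each of them imitates the set (on $[0,T]$). We write $L$ for the largest size of a confusable set, and $L_T$ for the largest size of a set confusable on $[0,T]$.

Singletons are confusable, and so are nonempty subsets of confusable sets. The next lemma supplies a certificate when (5) fails. It is an algebraic counterpart of the distance formula of Arveson (1975).

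**Lemma 6.** Let $\mathbf M,\mathbf F,\mathbf R$ be real matrices, with the columns of $\mathbf F$ and the rows of $\mathbf R$ divided into blocks $0,\dots,T$. Exactly one of the following holds.

1. $\mathbf M+\mathbf F\mathbf X\mathbf R=0$ for some block lower triangular $\mathbf X$.
2. There are $s\in\{0,\dots,T+1\}$, a row $q$ and a column $U$ such that $\mathbf RU$ vanishes in the blocks $t<s$, $q\mathbf F$ vanishes in the blocks $t\ge s$, and $q\mathbf MU\ne0$.

**Proof.** In case 2 we have $q\mathbf F\mathbf X\mathbf RU=0$ for every block lower triangular $\mathbf X$, which excludes case 1.

Suppose that case 2 fails, and let $\mathcal K_s$ be the kernel of the block rows $t<s$ of $\mathbf R$. By linear duality, each $U\in\mathcal K_s$ admits a vector $\mathbf a$ that vanishes in the blocks $t<s$ and satisfies $\mathbf MU+\mathbf F\mathbf a=0$. Choose such vectors on a basis adapted to $\mathcal K_0\supset\dots\supset\mathcal K_{T+1}$. This gives a matrix $Z$ with $\mathbf M+\mathbf FZ=0$ whose block row $t$ vanishes on $\mathcal K_{t+1}$. That block row is then a linear combination of the block rows $0,\dots,t$ of $\mathbf R$. Hence $Z=\mathbf X\mathbf R$ with $\mathbf X$ block lower triangular. $\square$

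Consider the following experiment, with parameters $\lambda>0$ and $k\ge1$.

1. Apply independent $\mathcal N(0,\lambda^2I)$ inputs during $k$ consecutive windows of $T+1$ samples.
2. Form the set $\widehat{\mathcal B}$ of scenarios $\beta$ for which $\|\Pi_\beta(Y-\mathbf G_\beta U)\|\le c_0\varepsilon$ in every window.
3. List the modes of those members of $\widehat{\mathcal B}$ that imitate $\widehat{\mathcal B}$ on $[0,T]$. Return a uniformly chosen mode of the list, or any mode if the list is empty.

The third step discards a scenario that fits the data if its attacker could not have made all the other members of $\widehat{\mathcal B}$ fit as well.

**Proposition 7.** There is a constant $c$, depending only on the modes, $\mathcal A$ and $T$, such that this experiment has worst-case error at most

$$
1-1/L_T+2^{|\mathcal A|}\operatorname{erf}(c\varepsilon/\lambda)^k .
$$

**Proof.** Choosing one imitating scenario for each listed mode gives a set that is confusable on $[0,T]$. So the list has at most $L_T$ modes.

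By (3), the true scenario $\alpha$ lies in $\widehat{\mathcal B}$. If its mode is not listed, then $\widehat{\mathcal B}$ is one of the sets $\mathcal B\ni\alpha$ that $\alpha$ does not imitate on $[0,T]$. It suffices to bound $\Pr(\widehat{\mathcal B}=\mathcal B)$ by $\operatorname{erf}(c\varepsilon/\lambda)^k$ for each such set.

Apply Lemma 6 with $\mathbf M=\mathrm{col}_{\beta\in\mathcal B}\,\Pi_\beta(\mathbf G_\alpha-\mathbf G_\beta)$, $\mathbf F=\mathrm{col}_{\beta\in\mathcal B}\,\Pi_\beta\mathbf F_\alpha$ and $\mathbf R=\mathbf R_\alpha$. We obtain $s$, $q$ and a unit vector $U_0$.

Fix a window, count time from its start, and condition on all earlier inputs. This fixes the initial state of the window and everything the attacker has read before it. Write $U=\gamma U_0+U^\perp$ with $U^\perp$ orthogonal to $U_0$. Then $\gamma\sim\mathcal N(0,\lambda^2)$ is independent of $U^\perp$. Since $\mathbf RU_0$ vanishes before time $s$, the actions $a(0),\dots,a(s-1)$ are functions of $U^\perp$. The later actions are annihilated by $q\mathbf F$. Therefore

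$$
q\,\mathrm{col}_{\beta\in\mathcal B}\,\Pi_\beta(Y-\mathbf G_\beta U)=\gamma\,q\mathbf MU_0+\phi(U^\perp)
$$

for some Borel function $\phi$.

If all members of $\mathcal B$ pass the test in this window, then $\gamma$ lies in an interval determined by $U^\perp$, of half-length

$$
\|q\|\,|\mathcal B|^{1/2}c_0\varepsilon/|q\mathbf MU_0|.
$$

This has conditional probability at most $\operatorname{erf}(c\varepsilon/\lambda)$, and one constant $c$ serves the finitely many pairs $(\alpha,\mathcal B)$. Multiplying over the windows completes the proof. $\square$

For the lower bound, note that the members of a confusable set need not produce the same output. Their attackers can hide the differences under a diffuse random signal, as in classical invariance arguments for minimax tests. To defeat feedback, the scale of this signal is chosen separately for each time.

**Proposition 8.** For every $T$, we have $e_T\ge1-1/L_T$.

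**Proof.** Fix an experiment and $\delta>0$, and set the noise to zero. Let $\mathcal B$ be confusable on $[0,T]$ with $|\mathcal B|=L_T$. For $\alpha\in\mathcal B$, let $\mathbf X_\alpha$ solve (5), and put

$$
\mathbf K_\alpha=\mathbf G_\alpha+\mathbf F_\alpha\mathbf X_\alpha\mathbf R_\alpha,\qquad\mathcal L=\bigcap_{\beta\in\mathcal B}\mathcal L_\beta .
$$

Any $\Xi\in\mathcal L$ can be written as $O_\alpha x_0+\mathbf F_\alpha\mathbf a_0$, with $(x_0,\mathbf a_0)$ linear in $\Xi$. In scenario $\alpha$, the initial state $x_0$ and the admissible policy $\mathbf a=\mathbf a_0+\mathbf X_\alpha\mathbf R_\alpha U$ produce $Y=\mathbf K_\alpha U+\Xi$.

Let $\mathcal L^t$ consist of the elements of $\mathcal L$ that vanish before time $t$. Let the columns of $V_t$ be a basis of a complement of $\mathcal L^{t+1}$ in $\mathcal L^t$. Fix $\alpha_0\in\mathcal B$. By (5) and triangularity, the columns in block $t$ of $\mathbf K_\alpha-\mathbf K_{\alpha_0}$ lie in $\mathcal L^t$. Hence

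$$
(\mathbf K_\alpha-\mathbf K_{\alpha_0})U=\sum_{t=0}^TV_t\ell_{\alpha,t},
$$

where $\ell_{\alpha,t}$ is linear in $u(0),\dots,u(t)$ and $\ell_{\alpha_0,t}=0$.

Draw $\Xi=\sum_tV_t\xi_t$, where the $\xi_t\sim\mathcal N(0,\kappa_t^2I)$ are independent of each other and of $\omega$. In scenario $\alpha$,

$$
Y=\mathbf K_{\alpha_0}U+\sum_tV_t\xi_t',\qquad\xi'_t=\xi_t+\ell_{\alpha,t}.
$$

By induction, $u(0),\dots,u(t)$ are functions of $(\omega,\xi'_0,\dots,\xi'_{t-1})$, and $\hat\imath$ is a function of $(\omega,\xi')$. These functions do not depend on $\alpha$. Given $(\omega,\xi'_0,\dots,\xi'_{t-1})$, the law of $\xi'_t$ is $\mathcal N(\ell_{\alpha,t},\kappa_t^2I)$.

Couple these conditional laws one step at a time. The total variation distance between the laws of $(\omega,\xi')$ under $\alpha$ and under $\alpha_0$ is then at most

$$
\sum_{t=0}^T\mathbb E_{\alpha_0}\min\{1,\|\ell_{\alpha,t}\|/\kappa_t\}.
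$$

Under $\alpha_0$, the law of $\ell_{\alpha,t}$ depends only on $\kappa_0,\dots,\kappa_{t-1}$. By dominated convergence, we can choose $\kappa_0,\kappa_1,\dots$ in turn so that the sum is at most $\delta$ for all $\alpha\in\mathcal B$.

The modes in $\mathcal B$ are distinct, so the $L_T$ probabilities of a correct answer add up to at most $1+L_T\delta$. Some scenario therefore has error at least $1-1/L_T-\delta$ on average over $\Xi$, and hence for some fixed $\Xi$. Let $\delta\to0$. $\square$

It remains to show that $L_T$ reaches $L$ quickly. We use three standard facts (Kailath (1980); Chen (1999)).

- **(F1)** If a proper matrix has a realization with state matrix $A$ of order $d$, then each of its minors, multiplied by $\det(zI-A)$, is a polynomial of degree at most $d$.
- **(F2)** The least order of a realization of a proper matrix is the degree of the least common denominator of all its minors.
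- **(F3)** A proper matrix can be diagonalized by left and right multiplication by proper matrices with proper inverses (the Smith form at infinity).

Step 3 below uses the two subspace recursions of disturbance decoupling by measurement feedback (Schumacher (1980); Willems and Commault (1981)). Step 4 adapts the decomposition into elementary vectors of Rockafellar (1969).

**Proposition 9.** Let $\alpha\in\mathcal B\subset\mathcal A$. If $\alpha$ imitates $\mathcal B$, it does so on every interval $[0,T]$. Conversely, if it imitates $\mathcal B$ on $[0,T]$ for some $T\ge|\mathcal B|n$, then it imitates $\mathcal B$.

**Proof.** We may assume $b=|\mathcal B|\ge2$. Put $\nu=bn$, $\bar p=(b-1)p$ and $R=R_\alpha$. With $\beta$ ranging over $\mathcal B\setminus\{\alpha\}$, define the following matrices with $\bar p$ rows:

$$
\begin{gathered}
G'=\mathrm{col}(G_\beta),\qquad g=\mathrm{col}(G_\alpha-G_\beta),\qquad f=\mathrm{col}(F_\alpha,\dots,F_\alpha),\\
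\Phi=\mathrm{diag}(F_\beta),\qquad\Psi=\mathrm{diag}\big(C_\beta(zI-A_\beta)^{-1}\big).
\end{gathered}
$$

Condition (4) reads $\operatorname{Im}(g+fXR)\subset\operatorname{Im}\Phi$.

A polynomial row $\pi=\sum_{t\le T}\pi_tz^t$ acts on signals by $[\pi y]_0=\sum_t\pi_ty(t)$. It annihilates the free responses of the scenarios $\beta$ exactly when $\pi\Psi$ is polynomial. In that case $\pi\Phi$ is a polynomial of degree at most $T$, and its coefficient of $z^t$ is the weight given to the attacks at time $t$. Thus $\pi$ annihilates $\prod_\beta\mathcal L_\beta$ exactly when $\pi\Psi$ is polynomial and $\pi\Phi=0$. We call such a polynomial row a *parity check*.

By Lemma 6, imitation on $[0,T]$ fails exactly when there are a parity check $\pi$ of degree at most $T$, a proper rational vector $u$ and an integer $s\ge0$ with

$$
\deg(\pi f)<s,\qquad\deg(Ru)\le-s,\qquad[\pi gu]_0\ne0.\tag{6}
$$

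(A value $s>T+1$ can be replaced by $T+1$.) If (4) holds, then $\pi gu=-\pi fXRu$, and the first two conditions in (6) contradict the third. This proves the first assertion.

For the converse, suppose that (4) has no proper solution. We construct a solution of (6) with $\deg\pi\le\nu$.

*Step 1: a residual of order at most $\nu$.* The rank of $\Phi$ is less than $\bar p$, since otherwise (4) would hold. Choose a basis of $\operatorname{Im}\Phi$ among the columns of $\Phi$. After a row permutation, write it as $\mathrm{col}(\Phi_1,\Phi_2)$, where $\Phi_1$ is square and $\det\Phi_1$ has the largest degree among the maximal minors. Put

$$
P=[-\Phi_2\Phi_1^{-1}\ \ I],
$$

with $P=I$ if $\Phi$ has rank zero. Then $\ker P=\operatorname{Im}\Phi$, and $P$ is proper by Cramer's rule.

By the Schur complement formula, each minor of $P[I\ G']$ is, up to sign, a minor of $[\Phi\ I\ G']$ divided by $\det\Phi_1$. The matrix $[\Phi\ I\ G']$ has a realization with state matrix $\mathrm{diag}(A_\beta)_{\beta\ne\alpha}$. By (F1), the minors of $P[I\ G']$ have the common denominator

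$$
\det\Phi_1\prod_{\beta\ne\alpha}\det(zI-A_\beta),
$$

a nonzero polynomial of degree at most $(b-1)n$. By (F2), $P[I\ G']$ has a realization of at most that order.

Connect this realization to the noiseless plant of scenario $\alpha$. We obtain a time-invariant system with a state $\zeta$ of dimension at most $\nu$, inputs $(u,a)$, and outputs $\eta$ and

$$
r=P\big(\mathrm{col}(y,\dots,y)-G'u\big)=Pgu+Pfa .
$$

We always start it from $\zeta(0)=0$.

*Step 2: failure in finite time.* Let $\theta\ge0$ and $0\le s\le\theta+1$. Call $(s,\theta)$ *good* if every input for which $Ru$ vanishes before time $s$ admits an attack that vanishes before time $s$ and gives $r=0$ on $[0,\theta]$. Otherwise call it *bad*. We claim that a bad pair exists.

The equation $Pg+PfXR=0$ has no proper solution. Diagonalize $Pf$ and $R$ by (F3). The equation splits into scalar equations, and one of them has no proper solution. The corresponding row $q$ of the left multiplier of $Pf$, and column $u$ of the right multiplier of $R$, satisfy

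$$
\deg(qPgu)>\deg(qPf)+\deg(Ru).
$$

Multiply $q$ by a power of $z$ so that the left side is $0$. Since $Ru$ is proper, there is an integer $s\ge0$ with $\deg(qPf)<s\le-\deg(Ru)$. Every attack that vanishes before $s$ then gives $[qr]_0=[qPgu]_0\ne0$. This number is a linear combination of $r(0),\dots,r(\theta)$, where $\theta=\deg q\ge0$. So $(\min(s,\theta+1),\theta)$ is bad.

*Step 3: failure by time $\nu$.* Let $\mathcal S_k$ be the space of states reachable in $k$ steps with $a=0$ and $\eta=0$ during these steps. Let $\mathcal V_l$ be the space of states from which, with $u=0$, some attack keeps $r=0$ for $l$ steps. The chain $\mathcal S_k$ increases from $\{0\}$, and the chain $\mathcal V_l$ decreases from the whole space. In both chains each term determines the next, so each chain is strictly monotone until it becomes constant. If $(k,\theta')$ is good, then $\mathcal S_k\subset\mathcal V_{\theta'+1-k}$.

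Take a bad pair $(s,\theta)$ with $\theta$ minimal, and suppose that $\theta>\nu$. By minimality and time invariance, an input that vanishes before a time $k\ge1$ can be compensated on $[0,\theta]$ by an attack that vanishes before $k$. By linearity, we may therefore assume that the input which makes $(s,\theta)$ bad vanishes from time $\max(s,1)$ on. There are three cases.

- Let $s=0$. No choice of $a(0)$ gives both $r(0)=0$ and $\zeta(1)\in\mathcal V_\theta$. Since $\mathcal V_\theta=\mathcal V_{\theta-1}$, the pair $(0,\theta-1)$ is bad.
- Let $s=\theta+1$. The attack is zero on $[0,\theta]$. Since $(\theta,\theta-1)$ is good, $r$ vanishes before $\theta$. So $r(\theta)\ne0$, while $\eta(\theta)=0$ and $\zeta(\theta)\in\mathcal S_\theta=\mathcal S_{\theta-1}$. Reaching this state one step earlier and applying the same last input shows that $(\theta,\theta-1)$ is bad.
- Let $1\le s\le\theta$, and put $l=\theta+1-s$. Since $(s,s-1)$ is good, $r$ vanishes before $s$. Hence $\zeta(s)\in\mathcal S_s\setminus\mathcal V_l$. The good pairs $(s-1,\theta-1)$ and $(s,\theta-1)$ give $\mathcal S_{s-1}\subset\mathcal V_l$ and $\mathcal S_s\subset\mathcal V_{l-1}$. Thus $\mathcal S_{s-1}\ne\mathcal S_s$ and $\mathcal V_{l-1}\ne\mathcal V_l$. It follows that $s-1\le\dim\mathcal S_{s-1}\le\dim\mathcal V_l\le\nu-l$, so $\theta\le\nu$.

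Each case is contradictory. There is thus a bad pair $(s,\theta)$ with $\theta\le\nu$.

By linear duality, there are a finitely supported input $u$ with $\deg(Ru)\le-s$, and a polynomial row $q$ of degree at most $\nu$, such that $\deg(qPf)<s$ and $[qPgu]_0\ne0$. The rational row $\pi=qP$ then satisfies

$$
\pi\Phi=0,\qquad\deg\pi\le\nu,\qquad\deg(\pi f)<s,\qquad\deg(\pi gu)\ge0.\tag{7}
$$

*Step 4: eliminating the unknown initial states.* We must turn $\pi$ into a parity check without exceeding degree $\nu$. Keep $u$ and $s$ fixed. Among the rational solutions of (7), choose one for which $\pi[I\ f]$ has the fewest nonzero entries. Let $W$ consist of the columns of $\Phi$ and those columns of $[I\ f]$ that $\pi$ annihilates.

We claim that $\pi$ spans the left kernel of $W$. Otherwise this kernel contains a row $\pi'\ne0$ that annihilates a further column of $[I\ f]$. Among the columns $h$ of $[I\ f]$ with $\pi'h\ne0$, choose one that minimizes $\deg(\pi h/\pi'h)$, and rescale $\pi'$ so that $\pi'h=\pi h$. Each entry of $\pi'[I\ f]$ now has degree at most that of the corresponding entry of $\pi[I\ f]$. So both $\pi'$ and $\pi-\pi'$ satisfy the first three conditions in (7), and both give fewer nonzero entries than $\pi$. At least one of them satisfies the fourth condition. This contradicts the choice of $\pi$.

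Choose $\bar p-1$ independent columns $W_0$ of $W$. Define a row $\pi^\circ$ by

$$
\pi^\circ y=\det[W_0\ \ y]\prod_{\beta\in\mathcal B}\det(zI-A_\beta)\qquad\text{for all }y.
$$

It is a nonzero rational multiple of $\pi$. The matrix $[\Phi\ I\ f\ \Psi]$ has a realization with state matrix $\mathrm{diag}(A_\beta)_{\beta\in\mathcal B}$. By (F1), $\pi^\circ$ and $\pi^\circ\Psi$ are polynomials of degree at most $\nu$. Hence $\pi^*=z^{\nu-\deg\pi^\circ}\pi^\circ$ is a parity check of degree $\nu$.

The row $\pi^*$ is $\pi$ times a scalar of degree $d=\nu-\deg\pi\ge0$. Put $t_0=\deg(\pi^*gu)$, so that $t_0\ge d$, and let $u^*=z^{-t_0}u$. Then $u^*$ is proper, and

$$
\deg(\pi^*f)<s+d\le s+t_0,\qquad\deg(Ru^*)\le-(s+t_0),\qquad\deg(\pi^*gu^*)=0.
$$

So $(\pi^*,u^*,s+t_0)$ satisfies (6), and imitation fails on $[0,T]$ for every $T\ge\nu$. $\square$

**Theorem 10.** Consider system (1) under Assumption 1, with any finite set of scenarios and any $\varepsilon\ge0$.

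1. For every $T$, we have $e_T=1-1/L_T\ge1-1/L$. Moreover,
$$
e_T=1-\frac1L\qquad\text{for all }T\ge(L+1)n.
$$
2. Independent Gaussian inputs of any variance $\lambda^2>0$, applied for $k$ windows of $(L+1)n+1$ samples, achieve worst-case error at most $1-1/L+2^{|\mathcal A|}\operatorname{erf}(c\varepsilon/\lambda)^k$. The constant $c$ depends only on the modes and $\mathcal A$. If $\varepsilon=0$, one window attains the optimum.
3. The modes are securely distinguishable if and only if no two scenarios with different modes form a confusable pair. It is equivalent to test this on $[0,2n]$, using the linear equations (5). If the condition fails, every experiment of every length has worst-case error at least $1/2$.
4. If the condition holds and $\varepsilon=0$, then $2n+1$ samples identify the mode with probability one. For every $n$ there is a securely distinguishable system for which $2n$ samples leave worst-case error at least $1/2$.

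**Proof.** Proposition 8, together with Proposition 7 for $k=1$ and $\lambda\to\infty$, gives $e_T=1-1/L_T$. Proposition 9 gives $L_T\ge L$. Suppose that $T\ge(L+1)n$ and $L_T>L$. Then some set of $L+1$ scenarios is confusable on $[0,T]$. By Proposition 9 it is confusable, which is impossible. This proves part 1, and part 2 follows from Proposition 7. Part 3 follows from part 1 and from Proposition 9 applied to pairs. The first assertion of part 4 is part 2 with $L=1$.

For the last assertion, take $m=1$, $\rho=0$, any $\sigma$, and $p=2\sigma+1$. Let every entry of $G_1$ be $z^{-n}$ and every entry of $G_2$ be $1/(z^n-1)$. Both modes have order $n$. Any two scenarios share an uncorrupted sensor, on which $G_1$ and $G_2$ differ, so $L=1$. Since $\deg(G_1-G_2)=-2n$, we have $\mathbf G_1=\mathbf G_2$ on $[0,2n-1]$. Thus $L_{2n-1}=2$. $\square$

**Remark 11.** Take $\sigma$-sparse sensor attacks, $\rho=0$ and $\eta=u$. A pair is then confusable exactly when its two transfer matrices agree in the rows outside $\Gamma\cup\Gamma'$. So $L=1$ exactly when the transfer matrices of any two modes differ in more than $2\sigma$ rows. This recovers condition (2) for $\rho=0$.

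**Remark 12.** If the input does not use the seed, the attacker can compute $u(t)$ by simulating the closed loop. Deterministic inputs are therefore subject to the lower bound for $\eta=u$, whatever the attacker actually reads.

## 4. Generic switching systems

We now evaluate the condition $L=1$ for sparse attacks.

**Assumption 13.** In this section $N\ge2$, $n\ge m$, $\rho<m$ and $\sigma<p$. The set $\mathcal A$ contains one scenario for each $(i,\Delta,\Gamma)$ with $|\Delta|=\rho$ and $|\Gamma|=\sigma$. All scenarios follow the same row of the table below.

**Theorem 14.** Under Assumption 13, there is a proper algebraic subset of the matrices $(B_i,C_i)_{i\in Q}$ outside which the following holds for all $A_1,\dots,A_N$.

| Pattern | The attacker reads | Securely distinguishable if and only if |
|---|---|---|
| full | $u$ | $2\sigma+2\rho<p$ |
| state | $x$ and $E_\Delta^\top u$ | $2\sigma+\rho<p$ |
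| local | $E_\Gamma^\top C_ix$ and $E_\Delta^\top u$ | $2\sigma+\rho<p$ or $\sigma+\rho<\min(m,p)$ |
| blind | nothing | $\sigma+\rho<p$ |

**Proof.** The matrix $\widehat G_i=zG_i$ is proper, with value $K_i=C_iB_i$ at infinity. Since $n\ge m$, the $K_i$ range independently over all $p\times m$ matrices. We impose finitely many full rank conditions on matrices that are polynomial in the data. Each holds generically as soon as it holds in one instance. Recall that a proper matrix with full column (row) rank at infinity has a proper left (right) inverse.

*Sufficiency.* Let $\alpha$ and $\beta$ have data $(i,\Delta,\Gamma)$ and $(j,\Delta',\Gamma')$, with $i\ne j$. Suppose that $\alpha$ imitates $\{\alpha,\beta\}$. For every proper $u$, the attack $a=XR_\alpha u$ satisfies

$$
(\widehat G_i-\widehat G_j)u+\widehat G_iE_\Delta a_1+zE_\Gamma a_2\in\operatorname{Im}[\widehat G_jE_{\Delta'}\ \ E_{\Gamma'}].\tag{8}
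$$

First take $u=E_c$ with $c\notin\Delta$, and put $d=(K_i-K_j)E_c$. The matrices $K_iE_\Delta$, $K_jE_{\Delta'}$ and $d$ can be prescribed independently.

- If $2\sigma+2\rho<p$, then $[K_iE_\Delta\ \ K_jE_{\Delta'}\ \ E_{\Gamma\cup\Gamma'}\ \ d]$ generically has full column rank. This contradicts (8).
- In the state and local patterns, $R_\alpha u$ vanishes at infinity, and so does $a_1$. The sum of the first two terms in (8) therefore has value $d$ at infinity. If $2\sigma+\rho<p$, then $[K_jE_{\Delta'}\ \ E_{\Gamma\cup\Gamma'}\ \ d]$ generically has full column rank. This contradicts (8).
- In the blind pattern $a=0$. If $\sigma+\rho<p$, then $[K_jE_{\Delta'}\ \ E_{\Gamma'}\ \ d]$ generically has full column rank. This contradicts (8).

There remains the local pattern with $\sigma+\rho<\min(m,p)$. Here $2\rho+2\sigma<m+p$, so $2\rho<m$ or $2\sigma<p$. Choose $c\notin\Delta$, taking also $c\notin\Delta'$ if $2\rho<m$. Choose a set $\Theta\ni c$ of $\sigma+1$ actuators outside $\Delta$. Let $u$ be supported on $\Theta$, with entries the signed maximal minors of the $\sigma\times(\sigma+1)$ matrix $E_\Gamma^\top\widehat G_iE_\Theta$. Then $u$ is proper and $R_\alpha u=0$, so $a=0$. Its value $u_0$ at infinity is polynomial in $K_i$. To contradict (8), it suffices to find one instance in which

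$$
[K_jE_{\Delta'}\ \ E_{\Gamma'}\ \ (K_i-K_j)u_0]\tag{9}
$$

has full column rank.

Take $E_\Gamma^\top K_iE_{\Theta\setminus\{c\}}=I$ and $E_\Gamma^\top K_iE_c=0$, so that $u_0=\pm E_c$. If $2\rho<m$, then $K_jE_c$ and $K_jE_{\Delta'}$ can be chosen independently, and (9) can be given full rank. Otherwise choose a sensor $k\notin\Gamma\cup\Gamma'$ and set $K_iE_c=E_k$. Let the columns of $K_j$ in $\Delta'$ be distinct coordinate vectors with indices outside $\Gamma'\cup\{k\}$, and let its other columns be zero. Again (9) has full rank.

*Necessity.* If $\sigma+\rho\ge p$, every $F_\beta$ generically has full row rank. Then (4) holds with $X=0$ in all patterns. This settles the blind pattern.

For the other patterns, take $i\ne j$, $\Delta'=\Delta$ and $|\Gamma\cup\Gamma'|=\min(p,2\sigma)$. Let $\Lambda$ be the set of remaining sensors. Suppose that there are proper matrices $Z,Z'$ such that

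$$
W=G_i-G_j+G_iE_\Delta Z-G_jE_\Delta Z'\quad\text{satisfies}\quad E_\Lambda^\top W=0.\tag{10}
$$

The attack $a_1=Zu$, $a_2=-E_\Gamma^\top Wu$ gives

$$
(G_i-G_j)u+F_\alpha a=G_jE_\Delta Z'u+(I-E_\Gamma E_\Gamma^\top)Wu\in\operatorname{Im}F_\beta .
$$

So $\alpha$ imitates $\{\alpha,\beta\}$, provided that this attack is obtained from $R_\alpha u$ by a proper filter.

In the full pattern with $2\sigma+2\rho\ge p$, we have $|\Lambda|\le2\rho$. The matrix $E_\Lambda^\top[K_iE_\Delta\ \ K_jE_\Delta]$ generically has full row rank, so (10) is solvable. The attack is admissible because $R_\alpha=I$.

If $2\sigma+\rho\ge p$, then $|\Lambda|\le\rho$, and $E_\Lambda^\top K_jE_\Delta$ generically has full row rank. So (10) is solvable with $Z=0$. Since $zW$ is proper, the attacker only needs to recover $z^{-1}u$ by a proper filter.

- In the state pattern, $B_i$ is generically injective, and the purified state $x=(zI-A_i)^{-1}B_iu$ satisfies $B_iz^{-1}u=(I-z^{-1}A_i)x$.
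- In the local pattern, the only case left has $\sigma+\rho\ge m$. Then $\mathrm{col}(E_\Gamma^\top\widehat G_i,E_\Delta^\top)$ generically has a proper left inverse. Applying it to $\mathrm{col}(E_\Gamma^\top G_iu,\ z^{-1}E_\Delta^\top u)$ gives $z^{-1}u$.

The same constructions apply with $\alpha$ and $\beta$ exchanged. The pair is therefore confusable, and Theorem 10 completes the proof. $\square$

## 5. Numerical results

The first example compares Theorem 10 with conditions (2). Let $\varepsilon=0$, $n=m=p=2$, $A_1=A_2=0$, $B_1=B_2=C_1=I$ and

$$
C_2=\begin{bmatrix}1&1\\1&-1\end{bmatrix}.
$$

For $\sigma=0$ and $\rho=1$, conditions (2) hold, because either inclusion would force the invertible matrix $C_1-C_2$ to have rank at most one. Yet an attacker who reads $u$ can replace $u_1$ by $3u_2$ in mode 1 and by $2u_2$ in mode 2. In both modes $y(t+1)=(3u_2(t),u_2(t))$, and the optimal error is $1/2$.

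For $\sigma=1$ and $\rho=0$, conditions (2) fail, because $\Gamma$ may contain both sensors. Against the local pattern, apply a Gaussian input and declare mode 2 exactly when some component of $y(1)$ equals that of $C_2u(0)$. In mode 2 the honest sensor always passes this test. In mode 1 it fails almost surely. So does the corrupted sensor, which would have to guess an input component that its attacker never sees. The error is zero.

The second example is the three-mode DC/DC boost converter used by Fiore et al. (2017), with their output matrices and $\rho=0$. We take unit resistance, inductance and capacitance, and a forward Euler discretization with step $h>0$. With $\xi=(z-1)/h$,

$$
G_1=\frac1{\xi^2+\xi+1}\begin{bmatrix}\xi+1\\\xi+1\\\xi\end{bmatrix},\qquad G_2=\begin{bmatrix}0\\0\\1/\xi\end{bmatrix},\qquad G_3=0.
$$

Modes 2 and 3 are confusable, with $X=0$, as soon as sensor 3 is corrupted. Mode 1 differs from both in all three rows, so it belongs to no confusable pair when $\sigma\le1$.

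For $\sigma=2$ in the full pattern, corrupt sensors $\{1,2\}$ in mode 1 and $\{2,3\}$ in modes 2 and 3. All three attackers can then produce $(0,0,E_3^\top G_1u)$, so $L=3$. In the other patterns the attacker in mode 3 learns nothing about $u$, because $B_3=0$. It cannot imitate a scenario of mode 1, so $L=2$. Theorem 10 gives the following values.

| $e_T$ for $T\ge8$ | $\sigma=0$ | $\sigma=1$ | $\sigma=2$ |
|---|---|---|---|
| full | $0$ | $1/2$ | $2/3$ |
| state, local, blind | $0$ | $1/2$ | $1/2$ |

## 6. Conclusions

For a constant mode, fixed attack supports and linear eavesdropping, one integer determines how well the mode can be identified against worst-case causal attacks. Feedback cannot improve on the value reached by private Gaussian inputs. Two questions are left open. The estimator enumerates the scenarios, whose number can be exponential in $\sigma$ and $\rho$, and we do not know when this can be avoided. The horizon $(L+1)n$ has been shown to be sharp only for $L=1$.

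## References

Arveson, W. (1975). Interpolation problems in nest algebras. *Journal of Functional Analysis*, 20.

Chen, C.-T. (1999). *Linear System Theory and Design*, 3rd edition. Oxford University Press.

De Santis, E. (2011). On location observability notions for switching systems. *Systems & Control Letters*, 60.

Elhamifar, E., Petreczky, M., and Vidal, R. (2009). Rank tests for the observability of discrete-time jump linear systems with inputs. *American Control Conference*.

Fawzi, H., Tabuada, P., and Diggavi, S. (2014). Secure estimation and control for cyber-physical systems under adversarial attacks. *IEEE Transactions on Automatic Control*, 59.

Fiore, G., De Santis, E., and Di Benedetto, M.D. (2017). Secure mode distinguishability for switching systems subject to sparse attacks. *IFAC World Congress*. arXiv:1704.02737.

Kailath, T. (1980). *Linear Systems*. Prentice-Hall.

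Mo, Y. and Sinopoli, B. (2009). Secure control against replay attacks. *Allerton Conference*.

Modak, E., Sangwan, N., Bakshi, M., Dey, B.K., and Prabhakaran, V.M. (2023). Hypothesis testing for adversarial channels: Chernoff-Stein exponents. arXiv:2304.14166.

Rockafellar, R.T. (1969). The elementary vectors of a subspace of $R^N$. In *Combinatorial Mathematics and Its Applications*. University of North Carolina Press.

Satchidanandan, B. and Kumar, P.R. (2017). Dynamic watermarking: active defense of networked cyber-physical systems. *Proceedings of the IEEE*, 105. arXiv:1606.08741.

Schumacher, J.M. (1980). Compensator synthesis using $(C,A,B)$-pairs. *IEEE Transactions on Automatic Control*, 25.

Showkatbakhsh, M., Shoukry, Y., Diggavi, S., and Tabuada, P. (2019). Securing state estimation under sensor and actuator attacks: theory and design. arXiv:1904.01869.

Sun, D., Hwang, I., and Corless, M. (2022). Controlled mode distinguishability for cybersecurity. *IEEE Control Systems Letters*, 6.

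Sun, D., Shao, H., Li, D., and Xiang, J. Mode discerning control generation for switched systems with unknown exogenous inputs.

Weerakkody, S., Mo, Y., and Sinopoli, B. (2014). Detecting integrity attacks on control systems using robust physical watermarking. *IEEE Conference on Decision and Control*.

Willems, J.C. and Commault, C. (1981). Disturbance decoupling by measurement feedback with stability or pole placement. *SIAM Journal on Control and Optimization*, 19.

Yong, S.Z., Zhu, M., and Frazzoli, E. (2017). Switching and data injection attacks on stochastic cyber-physical systems: modeling, resilient estimation and attack mitigation. arXiv:1707.07112.
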